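# Maximum Likelihood for Time-Varying MDPs Counts a Rare Transition as Half an Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change-conscious maximum likelihood estimate (CCMLE) fits the transition probabilities of a time-varying Markov decision process under a bound $\varepsilon$ on their change per step. This paper asks whether its estimate of one probability depends on how the remaining probability is divided among the other states. For empirical frequencies there is no such dependence. For the CCMLE we show that there is, and we determine it. As $\varepsilon\to0$, an observation of a transition with probability far below $\sqrt\varepsilon$ receives half the weight of an ordinary observation. A probability $\alpha$ whose alternatives are all rare is therefore estimated as $2\alpha/(1+\alpha)$, even in a time-invariant environment with unlimited data. We prove a limit formula that holds uniformly over all finite state spaces $S$ and all slowly varying environments. The CCMLE is uniformly consistent if and only if $|S|\sqrt\varepsilon\to0$, and its worst error over slowly varying environments tends to $3-2\sqrt2$ when $|S|\sqrt\varepsilon\to\infty$. The associated measure of uncertainty does not detect this error. We illustrate the results on two examples.

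## 1. Introduction

An agent often needs only a few of its transition probabilities. A rover may need the chance that a maneuver succeeds, while the ways of failing make no difference to its plan. If it estimates that chance by a frequency, it does not matter whether its model has one failure state or a thousand.

For changing environments, Ornik and Topcu (2021) replace frequencies with the *change-conscious maximum likelihood estimate* (CCMLE). This is the most likely sequence of transition probabilities among those in which no entry moves by more than $\varepsilon$ per step. It equals the frequency estimate when $\varepsilon=0$. One might therefore expect that, for small $\varepsilon$, the number of failure states hardly matters.

This paper shows that splitting failure into many states doubles the estimated odds of success. The effect appears once the number of states is of order $\varepsilon^{-1/2}$, and more data do not remove it. We compute the limit of the estimate for every slowly varying distribution, in terms of one function defined by a variational problem for the Poisson process.

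The closest work is that of Ornik and Topcu (2021). They prove correctness when the probabilities are known to become constant, or when one of them becomes $1$, and they leave general error bounds open. Puthumanaillam et al. (2024) extend the method to partial observations. Musavi and Ornik (2026) bound the regret of a CCMLE-based planner in terms of its estimation error. We know of no earlier treatment of the question asked here. Related work in statistics includes the following:

- Learning a drifting discrete distribution, for which window estimates attain the minimax rate in total variation (Mazzetto and Upfal, 2023; see also Mazzetto, 2024).
- Lipschitz-constrained least squares. Schmidt-Hieber and Zamolodtchikov (2024) prove local rates in one dimension, and Wang (2026) shows that bias causes suboptimal rates in higher dimensions. Wang extracts the bias from a derivative of the expected optimal value, a device that we also use.
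- Suboptimal rates of maximum likelihood over large function classes (Birgé and Massart, 1993; Bilodeau et al., 2023).
- Inconsistency caused by many nuisance parameters (Neyman and Scott, 1948).

Our phenomenon is of the last kind. The nuisance parameters are the time profiles of the rare transitions, and they affect the other entries through the requirement that probabilities sum to one.

The paper is organized as follows:

- Section 2 defines the estimate and poses the problem.
- Section 3 defines the weight of an observation.
  - Proposition 2 and Lemma 3 give its properties.
- Section 4 contains the main results.
  - Theorem 4 gives the limit of the CCMLE on any finite state space.
  - Theorem 5 and Corollary 6 give the threshold for consistency and the worst limiting error.
- Section 5 shows that the reported uncertainty vanishes regardless of this error.
- Section 6 works out two examples.
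- Appendix A contains the proofs not given in the text.

*Notation.* The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute. We write $\log_+u=\max(\log u,0)$.

## 2. Problem Statement

Consider a time-varying Markov decision process (TVMDP) with a state space $S$ of size $n\ge2$. The optimization problem defining the CCMLE separates over state-action pairs, so we fix one pair. We assume that it is visited at regular intervals. If it is visited every $\ell$ steps, linear interpolation eliminates the variables between visits and multiplies the bound on the change by $\ell$. We therefore count time in visits, and let $\varepsilon\in(0,1]$ be the bound between consecutive visits.

The outcomes $X_1,\dots,X_T\in S$ are independent, and $X_t$ has law $p_t$. A sequence $y$ of nonnegative vectors $y_t\in\mathbb R^S$ is *admissible* if $\|y_t\|_1=1$ and $\|y_{t+1}-y_t\|_\infty\le\varepsilon$ for all $t$. It is *subadmissible* if the first condition is weakened to $\|y_t\|_1\le1$. A CCMLE is any

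$$x\in\operatorname*{argmax}_{y\text{ admissible}}\ \sum_{t=1}^T\log y_t(X_t).\tag{1}$$

The agent plans with the latest estimate $x_T$.

**Problem 1.** *Determine the value that $x_T(i)$ approaches as $\varepsilon\to0$, uniformly in the state space. Does it depend on the entries of $p_T$ other than $p_T(i)$?*

Individual entries are easy to estimate, however large $n$ is. The frequencies of the last $\ell$ outcomes have total variance at most $1/\ell$. If $p$ is admissible, each has bias at most $(\ell-1)\varepsilon$. With $\ell=\lceil\varepsilon^{-2/3}\rceil$, their expected maximal error is at most $2\varepsilon^{1/3}$.

The solution of (1) need not be unique. For $v\in\mathbb R^S$, let $\operatorname{err}_T(v)$ be the largest value of $\|x_T-v\|_\infty$ over all solutions and over all possible values of the last outcome $X_T$. Allowing any last outcome will be useful in Section 5.

## 3. Weight of an Observation

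We begin with a heuristic calculation, which is not used in the proofs. Suppose that a state is observed once. The cheapest way to give that observation probability $h$ is a tent of height $h$ and slope $\varepsilon$. Summed over time, this tent uses mass $M=h^2/\varepsilon$. The observation thus contributes $\frac12\log M$ to the log-likelihood, up to a constant. Each observation of a frequent state, whose profile is nearly flat, contributes the full logarithm of that state's mass. In the competition for mass, the isolated observation counts half.

To describe intermediate frequencies, let $\xi$ be a finite multiset in $(0,L)$, let $a>0$, and define

$$V_L(\xi,a)=\max\Big\{\sum_{\tau\in\xi}\log f(\tau)-\int_0^Lf\ :\ f\ge0\text{ is $a$-Lipschitz on }[0,L]\Big\}.\tag{2}$$

With $\Pi_q$ a Poisson process of rate $q$ on $(0,L)$, set

$$\phi(a)=\lim_{L\to\infty}\frac{\mathbb E\,V_L(\Pi_1,a)}{L},\qquad\kappa(a)=a\,\phi'(a).\tag{3}$$

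**Proposition 2.** *The limit in (3) exists, $\phi$ is differentiable, and $\kappa$ is locally Lipschitz. Moreover,*

1. *$0<\kappa\le\frac12$, and $\kappa(a)\to\frac12$ as $a\to\infty$;*
2. *$c\min(1,a^{2/3})\le\kappa(a)\le2a^{2/3}$;*
3. *$\kappa(a)/2-1/4\le a\kappa'(a)\le\kappa(a)$ for almost every $a$.*

In particular $\kappa(a)\le2\sqrt a$, so

$$q\,\kappa(\lambda\varepsilon/q^2)\le2\sqrt\varepsilon\qquad\text{for }q>0,\ 0<\lambda\le1.\tag{4}$$

An observation of a state with probability $q$ will have weight $1-\kappa(\lambda\varepsilon/q^2)$, where $\lambda$ is the average weight of all observations. This gives an equation for $\lambda$.

**Lemma 3.** *For every probability vector $p$, the equation*

$$\lambda=\sum_{i:\,p(i)>0}p(i)\Big(1-\kappa\big(\lambda\varepsilon/p(i)^2\big)\Big)\tag{5}$$

*has a unique solution $\lambda(p)\in[\frac12,1]$. It satisfies $|\lambda(p)-\lambda(p')|\le\|p-p'\|_1$.*

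## 4. Limit of the Estimate

We call the environment *slowly varying* if $\|p_{t+1}-p_t\|_1\le\varepsilon/5$ for all $t$. This includes time-invariant environments and allows changes of the same order as the bound used by the agent.

**Theorem 4.** *For every finite state space, every slowly varying environment, and every $T\ge1/\varepsilon$,*

$$\mathbb E\,\operatorname{err}_T\big(p_T/\lambda(p_T)\big)\le C\varepsilon^{1/360}.$$

Thus the CCMLE multiplies all entries of appreciable size by a common factor between $1$ and $2$. The vector $p_T/\lambda(p_T)$ does not sum to one. By (4), however, it is entrywise within $4\sqrt\varepsilon$ of the probability vector proportional to the summands of (5). The theorem also covers the forgetful CCMLE of Ornik and Topcu, which keeps the last $\lceil1/\varepsilon\rceil$ outcomes.

Suppose that state $0$ has a fixed probability $\alpha$, and every other state has probability $o(\sqrt\varepsilon)$. Proposition 2 gives $\lambda\to(1+\alpha)/2$, and hence

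$$x_T(0)\longrightarrow\frac{2\alpha}{1+\alpha}\quad\text{in probability.}\tag{6}$$

If the other states are merged into one, the limit is $\alpha$. This answers Problem 1.

On smaller state spaces, the environment may change at the full permitted rate.

**Theorem 5.** *For every admissible $p$ and every $T\ge1/\varepsilon$, we have $\mathbb E\,\operatorname{err}_T(p_T)\le C(n^2\varepsilon)^{1/36}$.*

Fix any rule for selecting a solution of (1). Let $\mathcal E(n,\varepsilon)$ be the supremum of $\mathbb E\|x_T-p_T\|_\infty$ over $T\ge1/\varepsilon$ and all slowly varying environments with $n$ states.

**Corollary 6.** *As $\varepsilon\to0$, uniformly in $n$,*

$$c\min(1,n\sqrt\varepsilon)-o(1)\ \le\ \mathcal E(n,\varepsilon)\ \le\ \min\big(4n\sqrt\varepsilon,\ 3-2\sqrt2\big)+o(1).$$

*If $n\sqrt\varepsilon\to\infty$, then $\mathcal E(n,\varepsilon)\to3-2\sqrt2\approx0.172$. The expected error tends to zero uniformly over all admissible environments if and only if $n\sqrt\varepsilon\to0$.*

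**Proof.** Write $\alpha=\|p_T\|_\infty$ and $\lambda=\lambda(p_T)$. By Theorem 4, the expected error is $\alpha(1/\lambda-1)+o(1)$. By (4) and (5), we have $1-\lambda\le2n\sqrt\varepsilon$ and $1-\lambda\le(1-\alpha)/2+2\sqrt\varepsilon$. These give the two upper bounds, because

$$\frac{2\alpha}{1+\alpha}-\alpha=3-(1+\alpha)-\frac2{1+\alpha}\le3-2\sqrt2.$$

Equality holds at $\alpha=\sqrt2-1$. If $n\sqrt\varepsilon\to\infty$, spread the remaining probability uniformly and apply (6).

For the general lower bound, give probability $\sqrt\varepsilon$ to each of $j=\min(n-1,\lfloor1/(2\sqrt\varepsilon)\rfloor)$ states, and give the rest to one state. Then $\alpha\ge\frac12$ and $1-\lambda\ge j\sqrt\varepsilon\,\kappa(\lambda)\ge cj\sqrt\varepsilon$. The last assertion follows from this bound and Theorem 5. ∎

All the lower bounds use time-invariant environments. Theorem 5 also provides a remedy. To estimate one entry consistently, the agent can merge all other outcomes *before* solving (1), so that $n=2$.

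## 5. Reported Uncertainty

Ornik and Topcu attach an uncertainty to the CCMLE and use it as an exploration bonus. Just before visit $T$, it is defined as follows. Let $\mathcal P$ consist of the endpoints $y_T$ of admissible sequences that maximize the likelihood of $X_1,\dots,X_{T-1}$. Let $\mathcal P_i$ consist of the endpoints of solutions of (1) when $X_T=i$. The uncertainty $U_T$ is the largest Euclidean distance between a point of $\mathcal P$ and a point of $\mathcal P\cup\bigcup_i\mathcal P_i$.

**Corollary 7.** *In a slowly varying environment with $T\ge1+1/\varepsilon$, we have $\mathbb E\,U_T\le C\varepsilon^{1/720}$, whatever the number of states.*

**Proof.** Every point of $\mathcal P$ is entrywise within $\varepsilon$ of the endpoint of a CCMLE for $T-1$ outcomes. Apply Theorem 4 at times $T-1$ and $T$, together with Lemma 3. All the points concerned lie entrywise within some $\Delta$ of $p_T/\lambda(p_T)$, where $\mathbb E\Delta\le C\varepsilon^{1/360}$. Probability vectors satisfy $\|u-v\|_2^2\le2\|u-v\|_\infty$, so $U_T\le2\sqrt\Delta$. ∎

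The uncertainty can therefore tend to zero while the error tends to $0.172$.

## 6. Examples

### 6.1 Learning with Nine States

The error term in Theorem 4 decays slowly, but the underlying mechanism already operates at ordinary parameter values. Take $\varepsilon=1/96$ and the periodic outcome sequence

$$0,1,0,2,0,3,\dots,0,8,0,1,\dots$$

State $0$ has frequency $1/2$. Define $y_t(0)=2/3$, and $y_t(j)=(8-\operatorname{dist}(t,2j+16\mathbb Z))/96$ for $1\le j\le8$. Since $y_t(j)+y_t(j+4)=1/12$ for $1\le j\le4$, the sequence $y$ is admissible.

Let $x$ be a CCMLE, and put $\rho_t=x_t(X_t)/y_t(X_t)$. Suppose that $j\ge1$ is observed at a time $\tau$ with $8\le\tau\le T-7$. Average the inequality $x_\tau(j)\le x_t(j)+|t-\tau|\varepsilon$ over the eight odd times $t$ nearest to $\tau$. This gives $\rho_\tau\le\frac32\sum_tx_t(j)+\frac12$, with the sum taken over those times.

Each pair $(t,j)$ is used at most once, and $\rho_t=\frac32x_t(0)$ at odd times. Hence $\sum_t\rho_t\le T+C$. Optimality gives $\sum_t\log\rho_t\ge0$, so $\sum_t(\rho_t-1-\log\rho_t)\le C$. Therefore

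$$\sum_{t\text{ odd}}\big(x_t(0)-\tfrac23\big)^2\le C\qquad\text{for every }T.$$

Over a long run, a state that occurs half of the time is fitted with probability close to $2/3$ at almost all of its occurrences.

### 6.2 Planning with Two Actions

Consider a hub with two actions, a goal that pays reward $1$, and $n-2$ failure states. Every state other than the hub returns the agent to the hub. The first action reaches the goal with probability $0.42$, and otherwise leads to a uniformly random failure state. The second reaches the goal with probability $0.58$, and otherwise leads to one fixed failure state.

Suppose that the agent alternates between the actions at least $1/\varepsilon$ times each, and then commits to the one with the higher estimated success probability. Let $\varepsilon\to0$ and $n\sqrt\varepsilon\to\infty$. By Theorem 4, the estimates tend to $0.84/1.42>0.59$ and to $0.58$, respectively. With probability tending to one, the agent commits to the worse action, however long it has explored.

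## 7. Conclusions

This paper established three properties of the CCMLE:

- It discounts rare transitions by a factor between $1/2$ and $1$, and inflates the other probabilities accordingly.
- It is uniformly consistent exactly when the number of states is $o(\varepsilon^{-1/2})$.
- Its measure of uncertainty does not reveal the resulting error.

Several questions remain. We assumed regular visits, and did not treat visit times chosen in response to the data. The exponents in Theorems 4 and 5 were not optimized, and we do not know a closed form for $\kappa$. It would also be interesting to find the weight of a rare observation when the change is bounded in another norm, such as total variation.

## Appendix A. Proofs of Theoretical Results

### A.1 The Problem for One State

Let $N=|\xi|$, and let $V_L^\circ(\xi,a)$ denote (2) with the added constraint $f(0)=f(L)$. Both maxima are attained, by the Arzelà–Ascoli theorem. Each maximizer $f$ is unique: strict concavity determines its values on $\xi$, and it is the least feasible function with those values.

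The functions $\sigma f$ for $0<\sigma<1$ and $f+\sigma$ for $\sigma>0$ are feasible. Differentiating in $\sigma$ gives $\int f\le N$ and $\sum_{\tau\in\xi}1/f(\tau)\le L$. Integrating over an interval of length $\ell\le L$ that contains the maximum gives $\max f\le N/\ell+a\ell/2$. Taking $\ell=\min(L,\sqrt{2N/a})$, we obtain

$$f(\tau)\ge1/L\ \text{ for }\tau\in\xi,\qquad\max f\le b(N):=N/L+\sqrt{2aN}.\tag{7}$$

If $N=0$, then $f=0$.

Let $w(t)=\min(t,L-t)$. For $h>0$,

$$\int_0^L\log_+\frac h{w(t)}\,dt\le2h.\tag{8}$$

If $L$ is an integer, the sum over the half-integers of $(0,L)$ obeys the same bound, because $u\mapsto\log_+(h/u)$ is convex.

Replacing $f$ by $\min(f,aw)$ makes it vanish at both ends. This lowers the objective by at most

$$\Gamma(\xi)=\sum_{\tau\in\xi}\log_+\frac{b(N)}{a\,w(\tau)},\qquad\text{so}\qquad V_L-\Gamma\le V_L^\circ\le V_L.\tag{9}$$

Restriction to subintervals shows that $\mathbb EV_L(\Pi_q,a)$ is subadditive in $L$, and it is locally bounded above by (7). Hence $v(q,a)=\lim_L\mathbb EV_L(\Pi_q,a)/L$ exists. Functions that vanish at both ends can be concatenated, so $\mathbb EV_L-\mathbb E\Gamma\le Lv\le\mathbb EV_L$.

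Given $N$, the Poisson points are uniform. Also $\mathbb E[Nb(N)]=qL\,\mathbb Eb(N+1)\le qL\,b(qL+1)$ by concavity. With (8) and (9), this yields

$$\big|\mathbb EV_L^\circ(\Pi_q,a)-Lv(q,a)\big|\le\mathbb E\Gamma\le2qL\big(\rho+\sqrt{2\rho}\big),\qquad\rho=\frac{qL+1}{aL^2}.\tag{10}$$

Finally, the substitution $f(t)=q\,g(qt)$ gives

$$v(q,a)=q\log q+q\,\phi(a/q^2).\tag{11}$$

**Proof of Proposition 2.** The function $\phi$ is nondecreasing. It is concave, as one sees by taking convex combinations of feasible functions. The choice $f=1$ gives $\phi\ge-1$. The choice $f(t)=\max_\tau(\sqrt a-a|t-\tau|)_+$ has $\int f\le N$, and gives $\phi(a)\ge\frac12\log a-1$.

We next use a standard lattice argument (Topkis, 1978). Take the maximizers for the multisets $\xi_0+\xi_1$ and $\xi_0+\xi_2$. Use their pointwise maximum for $\xi_0+\xi_1+\xi_2$, and their minimum for $\xi_0$. Suppressing $a$, we get

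$$V_L(\xi_0+\xi_1)+V_L(\xi_0+\xi_2)\le V_L(\xi_0+\xi_1+\xi_2)+V_L(\xi_0).$$

Apply this to independent Poisson processes, with $\xi_1$ and $\xi_2$ of equal rate. The continuous function $q\mapsto\mathbb EV_L(\Pi_q,a)$ is then midpoint convex. Thus $v(q,1)$ is convex on $[0,\infty)$, with $v(0,1)=0$.

By (11), the derivative of $v(q,1)$ is $1-\frac12\log a+\phi(a)-2\kappa(a)$ at $a=q^{-2}$, wherever $\phi$ is differentiable. On that dense set, $2\kappa(a)-\phi(a)+\frac12\log a$ is therefore nondecreasing, while $\kappa(a)/a$ is nonincreasing. Together these make $\kappa$ locally Lipschitz on the set. The concave function $\phi$ is consequently differentiable everywhere. Differentiating the two monotone functions proves item 3.

Since $v(q,1)/q$ is nondecreasing, $\phi(a)-\frac12\log a$ is nonincreasing. This gives $\kappa\le\frac12$. The same function is bounded below, so it converges as $a\to\infty$. For $\sigma>1$, concavity gives

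$$\kappa(a)\ge\frac{\phi(\sigma a)-\phi(a)}{\sigma-1}.\tag{12}$$

Letting $a\to\infty$ and then $\sigma\downarrow1$ shows that $\kappa\to\frac12$. Since $\kappa(a)/a$ is nonincreasing, $\kappa$ is positive everywhere. This proves item 1.

For item 2, take $\xi=\Pi_1$. Let $N_t$ count its points up to time $t$, and put $J=\int_0^L|N_t-Nt/L|\,dt$. If a feasible $f$ has mean $\bar f$, integration by parts gives $\sum_\tau f(\tau)\le N\bar f+aJ$. For $N\ge1$, Jensen's inequality bounds the objective by

$$N\log(\bar f+aJ/N)-L\bar f\le N\log(N/L)-N+aJL/N.$$

We have $\mathbb E[N\log(N/L)]\le1$, $\mathbb E[J\mid N]\le L\sqrt N/2$, and $\mathbb E[N^{-1};N\ge1]\le2/L$. Hence $\phi(a)+1\le1/L+a\sqrt L$ for every $L$. Taking $L=a^{-2/3}$ and using concavity gives $\kappa(a)\le\phi(a)+1\le2a^{2/3}$.

For the lower bound, let $1\le L\le1/a$. Use $f=1\pm aw$, with the sign of $Z=\sum_\tau w(\tau)-\int w$. Its objective is at least $-L+a|Z|-a^2\sum_\tau w(\tau)^2$. Since $\mathbb EZ^2=L^3/12$ and $\mathbb EZ^4\le CL^6$, Hölder's inequality gives $\mathbb E|Z|\ge cL^{3/2}$. These functions can be concatenated, so $\phi(a)+1\ge ca\sqrt L-a^2L^2$.

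Taking $L$ to be a small multiple of $a^{-2/3}$ gives $\phi(a)+1\ge ca^{2/3}$ for small $a$. Then (12), with a large fixed $\sigma$, gives $\kappa(a)\ge ca^{2/3}$ for small $a$. Continuity and item 1 cover the remaining values. ∎

**Proof of Lemma 3.** Put $F(\lambda,p)=\lambda-1+\sum_ip(i)\kappa(\lambda\varepsilon/p(i)^2)$. Then $F(\frac12,p)\le0\le F(1,p)$. By item 3 of Proposition 2, $\partial_\lambda F\ge1-1/(4\lambda)\ge\frac12$ almost everywhere on $[\frac12,1]$. Each summand is continuous at $p(i)=0$, and its derivative in $p(i)$ has the form $\kappa-2a\kappa'\in[-\frac12,\frac12]$. Hence $|F(\lambda,p)-F(\lambda,p')|\le\frac12\|p-p'\|_1$. Both claims follow. ∎

The next lemma identifies $1-\kappa$ as the mass that a state receives per observation.

**Lemma 8.** *Let $0<\eta\le\frac12$, let $m\ge2$ be an integer, and let $a,q\in(0,1]$ satisfy*

$$am\le\eta^2,\qquad q\log m\le\eta^2,\qquad qm+1\le4\eta^4am^2.$$

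*Let $\xi$ contain each half-integer of $(0,m)$ independently with probability $q$, and let $f$ attain $V_m^\circ(\xi,a)$. At every such half-integer $t$,*

$$\mathbb Ef(t)=q\big(1-\kappa(a/q^2)+O(\eta)\big).$$

**Proof.** We first show that, for $a'\in[a/2,3a/2]$,

$$\mathbb EV_m^\circ(\xi,a')=m\,v(q,a')+O(\eta^2mq).\tag{13}$$

By (10), this holds with $\Pi_q$ in place of $\xi$. Move each Poisson point to the center of its unit cell. By (7), the maximizer for either configuration has value at least $(1-a'm/2)f(\tau)$ at the displaced position of each of its points $\tau$. So $V_m^\circ$ changes by at most $a'm$ per point.

Now couple the Poisson count in each cell with a Bernoulli variable of mean $q$ that equals one whenever the count is positive. Their mean squared difference is at most $2q^2$. The number $D$ of insertions and deletions needed to reach $\xi$ thus satisfies $\mathbb ED\le2mq^2$ and $\mathbb ED^2\le2m^2q^2$.

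An insertion lowers $V_m^\circ$ by at most $1+\log m$, since one can add $1/m$ to the old maximizer. By (7), it raises $V_m^\circ$ by at most $\log b(m+D)\le C(1+D/m)$. The expected total change is therefore $O(mq^2\log m)$, which proves (13).

Testing with $\sigma f$ gives

$$V_m^\circ(\xi,\sigma a)\ge V_m^\circ(\xi,a)+N\log\sigma-(\sigma-1)\int f.$$

Take expectations for $\sigma=1\pm\eta$, and apply (11) and (13). By item 3 of Proposition 2, $\phi(\sigma u)-\phi(u)=(\sigma-1)\kappa(u)+O(\eta^2)$ uniformly in $u$. The two choices of $\sigma$ give

$$\mathbb E\int f=mq\big(1-\kappa(a/q^2)+O(\eta)\big).$$

The sum of $f$ over the half-integers differs from $\int f$ by at most $amN$. Finally, the problem and the law of $\xi$ are invariant under cyclic integer shifts, so $\mathbb Ef(t)$ is the same at all half-integers. ∎

### A.2 Two Deterministic Lemmas

**Lemma 9.** *Every CCMLE also maximizes the likelihood among subadmissible sequences.*

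**Proof.** The constraints of (1) are linear, and the objective is smooth near $x$. The Karush–Kuhn–Tucker conditions give real numbers $\mu_t$, $u_t(i)$ and $\nu_t(i)\ge0$, with $u_0=u_T=0$, such that

$$u_t(i)-u_{t-1}(i)=\mu_t-\frac{\mathbf 1\{X_t=i\}}{x_t(X_t)}-\nu_t(i),\qquad\nu_t(i)x_t(i)=0.$$

In addition, $x_{t+1}(i)-x_t(i)=\varepsilon\operatorname{sign}u_t(i)$ whenever $u_t(i)\ne0$. Here $\mu_t$ is the multiplier of $\sum_ix_t(i)=1$. It suffices to find such multipliers with every $\mu_t\ge0$.

Write $u_t(i)=M_t-G_t(i)$, where $M_t=\sum_{r\le t}\mu_r$. Each $G_t(i)$ is nondecreasing in $t$. Let $M'_t$ be the $\lceil n/2\rceil$-th smallest of the numbers $G_t(i)$. Then $M'$ is nondecreasing and agrees with $M$ at times $0$ and $T$.

Fix $0<t<T$. The increments of $x$ sum to zero, so at most $n/2$ entries fall by $\varepsilon$. Hence $M'_t\le M_t$. If the inequality is strict, all entries with $G_t(i)\le M'_t$ rise by $\varepsilon$. There are at least $n/2$ of them, which forces all the others to fall by $\varepsilon$. In either case, $M'_t-G_t(i)$ satisfies the sign condition. We may thus replace $\mu_t$ by $M'_t-M'_{t-1}\ge0$. ∎

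The second lemma passes from sums over time to the last estimate.

**Lemma 10.** *Let $T\ge1/\varepsilon$ and $0<\eta\le\frac12$. Let $I$ consist of the last $\min(T,\lceil1/(\eta^2\varepsilon)\rceil)$ times. Let $y$ be subadmissible on $I$, with $\|y_{t+1}-y_t\|_\infty\le(1-\eta)\varepsilon$. For a CCMLE $x$, put*

$$d_t=\|x_t-y_t\|_\infty,\qquad r_t=\frac{y_t(X_t)}{x_t(X_t)}-1.$$

*Suppose that, for some $K\ge1$ and $R\ge0$,*

$$\sum_{t=s}^Tr_t\ge\sum_{t=s}^T\Big(\frac{d_t^2}K-K\eta\Big)-R\qquad\text{for all }s\in I.\tag{14}$$

*Then $d_T^3\le CK^3(\sqrt\eta+\varepsilon R)$.*

**Proof.** Extend $y$ as a constant to earlier times. Note that $d_t\le1$. Define weights by

$$\theta_T=1,\qquad\theta_t=\theta_{t+1}\Big(1-\frac{\eta\varepsilon}{\max(d_t,\sqrt\eta)}\Big).$$

For $0\le\sigma\le1$, the increments of the sequence $x_t+\sigma\theta_t(y_t-x_t)$ have maximum norm at most

$$(1-\sigma\theta_{t+1})\varepsilon+\sigma\theta_{t+1}(1-\eta)\varepsilon+\sigma(\theta_{t+1}-\theta_t)d_t\le\varepsilon.$$

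This sequence is therefore subadmissible. By Lemma 9, differentiating its log-likelihood at $\sigma=0$ gives $\sum_t\theta_tr_t\le0$.

We have $r_t\ge-1$, and the weights before $I$ sum to at most $e^{-1/\eta}/(\eta\varepsilon)\le\eta/\varepsilon$. On $I$, the sequence $\theta$ is a convex combination of the indicators of the segments $\{s,\dots,T\}$. Thus (14) gives

$$\sum_{t\in I}\theta_t\Big(\frac{d_t^2}K-K\eta\Big)\le R+\frac\eta\varepsilon.\tag{15}$$

We may assume that $d_T\ge4K\sqrt\eta$. A summand is negative only if $d_t<K\sqrt\eta$. At such a time, $\theta_t\le K(\theta_{t+1}-\theta_t)/(\varepsilon\sqrt\eta)$. The increments of $\theta$ sum to at most one, so the negative summands total at least $-K^2\sqrt\eta/\varepsilon$.

For $0\le T-t\le d_T/(4\varepsilon)$, we have $t\in I$, $d_t\ge d_T/2$, and $\theta_t\ge1-\eta/2$. These times contribute at least $d_T^3/(64K\varepsilon)$. Substituting both bounds into (15) proves the claim. ∎

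### A.3 Proof of Theorems 4 and 5

We prove the theorems together, by constructing a sequence $y$ that satisfies (14). Let $k=\lceil\varepsilon^{-1/2}\rceil$, and let $I$ be as in Lemma 10, with the following choices.

- For Theorem 4, set $\eta=\varepsilon^{1/60}$, $\lambda_t=\lambda(p_t)$ and $m=k\lceil\eta^{-9}\rceil$. Thus $\eta^{-39}\le m\le4\eta^{-39}$. Call a state $i$ *heavy* if $p_t(i)>\eta^{25}$ for some $t\in I$, and *light* otherwise.
- For Theorem 5, set $\eta=(n^2\varepsilon)^{1/6}$, $\lambda_t=1$ and $m=k$. Call every state heavy.

Write $\pi_t=p_t/\lambda_t$. In both cases we must show that $\mathbb E\operatorname{err}_T(\pi_T)\le C\eta^{1/6}$. We may assume that $\eta$ is smaller than a suitable absolute constant. If $H$ is the set of heavy states, then

$$\begin{gathered}\|\pi_{t+1}-\pi_t\|_\infty\le\varepsilon,\qquad|\lambda_{t+1}-\lambda_t|\le\varepsilon,\\ |H|\sqrt\varepsilon\le2\eta^3,\qquad m\varepsilon\le\eta,\qquad k(m\varepsilon)^2\le C.\end{gathered}\tag{16}$$

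For Theorem 4, the first two bounds follow from Lemma 3, which gives $\|\pi_{t+1}-\pi_t\|_\infty\le2\|p_{t+1}-p_t\|_\infty+4\|p_{t+1}-p_t\|_1\le5\|p_{t+1}-p_t\|_1$. The third follows from $\sum_i\max_{t\in I}p_t(i)\le1+|I|\varepsilon/5\le2\eta^{-2}$. All the other cases are immediate.

Working backward from time $T-1$, place as many consecutive *windows* of length $m$ in $I$ as fit. Within a window $W$ with first time $t_0$, write $\lambda=\lambda_{t_0}$, and identify the times of $W$ with the half-integers of $(0,m)$.

**Step 1: a sequence of total mass close to one.** For heavy $i$ and $t\in I$, set $z_t(i)=\pi_t(i)+2k\varepsilon$. For light $i$, let $\xi_i$ be the set of times in $W$ at which $i$ is observed, and let $N_i=|\xi_i|$. Let $f_i$ attain $V_m^\circ(\xi_i,\lambda\varepsilon)$, and set $z_t(i)=f_i(t)/\lambda$ on $W$.

We claim that there is an event $\mathcal G$ of probability at least $1-C\eta$ on which, in every window,

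$$N_i\le N^*:=6m\eta^{25}\ \text{ for all light }i,\qquad\big|\|z_t\|_1-1\big|\le C\eta\ \text{ for all }t\in W.\tag{17}$$

For Theorem 5 this follows from (16), so consider Theorem 4. Chernoff's bound gives

$$\mathbb P(N_i\ge N^*)\le(e\,\mathbb EN_i/N^*)^{N^*}\le2^{-N^*}\mathbb EN_i.$$

The first condition in (17) thus fails with probability at most $|I|2^{-N^*}$. When it holds, (7) gives $f_i\le b^*:=N^*/m+\sqrt{2\varepsilon N^*}\le C\eta^{23}$.

Let $\Sigma_t=\sum_{i\notin H}\min(f_i(t),b^*)$. This is a function of $m$ independent outcomes, and changing one of them changes it by at most $2b^*$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P\big(|\Sigma_t-\mathbb E\Sigma_t|>\eta\big)\le2\exp\Big(-\frac{2\eta^2}{m(2b^*)^2}\Big)\le2e^{-c\eta^{-5}}.$$

To compute the mean, couple the outcomes in $W$ with independent samples from $p_{t_0}$. The expected number of disagreements is at most $m^2\varepsilon$, so $\mathbb E\Sigma_t$ changes by at most $2b^*m^2\varepsilon\le C\eta^5$. For these samples, removing the cap $b^*$ changes the mean by at most $3m^22^{-N^*}$, because $\sum_if_i\le3m$ by (7).

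Lemma 8 applies with $a=\lambda\varepsilon$ and $q=p_{t_0}(i)$, for each light state of positive probability. Together with (4), (5) and (16), it gives

$$\mathbb E\Sigma_t=\sum_{i\notin H}p_{t_0}(i)\Big(1-\kappa\big(\lambda\varepsilon/p_{t_0}(i)^2\big)\Big)+O(\eta)=\lambda-p_{t_0}(H)+O(\eta).$$

The heavy entries of $z_t$ sum to $p_{t_0}(H)/\lambda+O(\eta)$. A union bound over $t\in I$ now proves the claim.

For the next two steps, let $x$ be any CCMLE and define

$$g_t(i)=\mathbf 1\{X_t=i\}\log\frac{z_t(X_t)}{x_t(X_t)}+\lambda\big(x_t(i)-z_t(i)\big).$$

On $\mathcal G$, for $t\in W$,

$$\log\frac{z_t(X_t)}{x_t(X_t)}=\sum_ig_t(i)+O(\eta).\tag{18}$$

**Step 2: heavy states.** Split $W$ into blocks of length $k$. Fix a heavy state $i$ and a block $B$ with first time $t_1$. Let $N$ be the number of observations of $i$ in $B$, and put

$$\bar x=x_{t_1}(i)+k\varepsilon,\qquad\bar z=\pi_{t_1}(i)+k\varepsilon,\qquad\mu=\lambda k\bar z,\qquad u=\sqrt{\bar x/\bar z}.$$

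On $B$, we have $0\le\bar x-x_t(i)\le2k\varepsilon$ and $0\le z_t(i)-\bar z\le2k\varepsilon$. Using $k^2\varepsilon\le4$ and $\log u\le u-1$,

$$\begin{aligned}\sum_{t\in B}g_t(i)&\ge-2N(u-1)+\mu(u^2-1)-16\\&\ge\frac\mu2(u-1)^2-\frac{2(N-\mu)^2}\mu-16\\&\ge ck\big(x_{t_1}(i)-\pi_{t_1}(i)\big)^2-Y_{B,i},\end{aligned}\tag{19}$$

where $Y_{B,i}=16+2(N-\mu)^2/\mu$. The last line uses $\mu(u-1)^2=\lambda k(\sqrt{\bar x}-\sqrt{\bar z})^2$ and $\bar x,\bar z\le C$.

By (16), we have $\frac12\le\mu\le Ck$ and $|\mathbb EN-\mu|\le8+2\mu m\varepsilon$. Since $\operatorname{Var}N\le\mathbb EN$, it follows that $\mathbb EY_{B,i}\le C+Ck(m\varepsilon)^2\le C$. Let $Y_W$ be the sum of $Y_{B,i}$ over all blocks of $W$ and all heavy states. Then

$$\mathbb EY_W\le C|H|m/k\le C\eta^3m.\tag{20}$$

**Step 3: light states.** Fix a light state $i$. Let $\tilde x$ interpolate $x_t(i)$ linearly on $W$, and be constant on the two end half-cells. Then $\int_0^m\tilde x=\sum_{t\in W}x_t(i)$.

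Both $\lambda\tilde x$ and $\lambda\tilde x/2$ are feasible for $V_m(\xi_i,\lambda\varepsilon)$. By (9), $f_i$ comes within $\Gamma(\xi_i)$ of that maximum. Also $|\sum_tf_i(t)-\int f_i|\le\varepsilon mN_i$. With $\delta_i=\Gamma(\xi_i)+\varepsilon mN_i$, the two comparisons give

$$\sum_{t\in W}g_t(i)\ge-\delta_i,\qquad\sum_{t\in W}g_t(i)\ge\frac\lambda2\sum_{t\in W}x_t(i)-N_i-\delta_i.\tag{21}$$

The sets $\xi_i$ are disjoint. On $\mathcal G$, the discrete form of (8) therefore gives

$$\sum_{i\notin H}\delta_i\le4b^*/\varepsilon+\varepsilon m^2\le C\eta m.$$

**Step 4: conclusion.** Work on $\mathcal G$, and put $e_t=\|x_t-\pi_t\|_\infty\le2$. Within a window, each entry of $x_t-\pi_t$ varies by at most $2\eta$. Choose a state attaining $e_{t_0}$. If it is heavy, keep its square terms in (19). If it is light, use the second inequality of (21) for it, noting that $\pi_t(i)\le\eta$ and $N_i\le\eta m$. For all other states, use (19) without the square term, or the first inequality of (21). By (18),

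$$\sum_{t\in W}\log\frac{z_t(X_t)}{x_t(X_t)}\ge c\sum_{t\in W}e_t^2-C\eta m-Y_W.\tag{22}$$

It remains to join the windows. Let $\gamma=1-C_1\eta$, where $C_1\ge1$ is a large absolute constant. For heavy $i$, set $y_t(i)=\gamma z_t(i)$. For light $i$, set $y_t(i)=\gamma\min(z_t(i),\varepsilon w(t))$ inside each window, and $y_t(i)=0$ outside the windows. All increments of $y$ are at most $(1-\eta)\varepsilon$ in maximum norm.

Inside the windows, (17) gives $\|y_t\|_1\le1$. Outside them the same holds, because $p_t(H)\le\lambda_t+2|H|\sqrt\varepsilon$. This last inequality follows from (4) and (5) for Theorem 4, and is trivial for Theorem 5.

We have $\|y_t-\pi_t\|_\infty\le C\eta$, so $d_t=\|x_t-y_t\|_\infty=e_t+O(\eta)$. By (8), replacing $z$ with $y$ lowers the log-likelihood of a window by at most $C\eta m$. Since $r_t\ge\log(y_t(X_t)/x_t(X_t))$, (22) yields

$$\sum_{t\in W}r_t\ge c\sum_{t\in W}d_t^2-C\eta m-Y_W.$$

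Each final segment of $I$ consists of whole windows and at most $m$ other times. At those times $r_t\ge-1$ and $d_t\le1$. Thus (14) holds with an absolute constant $K$ and with $R=2m+\sum_WY_W$. By (16) and (20), $\varepsilon\,\mathbb ER\le C\eta$.

The event $\mathcal G$, the sequence $y$ and the number $R$ depend on neither $X_T$ nor the choice of $x$. Lemma 10 and Jensen's inequality therefore give

$$\mathbb E\,\operatorname{err}_T(\pi_T)\le C\big(\sqrt\eta+\varepsilon\,\mathbb ER\big)^{1/3}+C\eta+2\,\mathbb P(\mathcal G^c)\le C\eta^{1/6}.$$

This proves both theorems. ∎
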